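# The Highest Order of Rational Multi-Point Methods that Converge Almost Everywhere on Real-Rooted Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** By Barna's theorem, Newton's method converges from almost every real starting point for a polynomial with only real zeros. We determine how much order can be gained from weight functions and extra steps without losing this property. Among methods without memory that are given by translation-invariant rational formulas and use $d$ evaluations, the highest order is exactly $3\cdot2^{d-3}$ for $d\ge3$. If only $f$ and $f'$ are evaluated, it is exactly $2\cdot3^{\lfloor d/2\rfloor-1}$ for $d\ge2$. Every such method that exceeds the relevant bound has an attracting 2-cycle for some polynomial whose zeros are real and simple. This includes all those of optimal order $2^{d-1}$ with $d\ge3$. Of the three weighted Newton classes of Sivakumar and Jayaraman, the fifth order class contains a method with Barna's property, while the fourth and eighth order classes contain none.

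**Keywords:** Newton's method; weight function; multi-point iteration; optimal order; Barna's theorem; attracting cycle

**MSC:** 65H05; 37E05; 26C10

## 1. Introduction

This paper deals with solving a scalar equation $f(x)=0$ when no good initial guess is available. The basic iteration is Newton's method

$$y=x-u(x),\qquad u=f/f'. \tag{1}$$

Barna [1] proved that, for a polynomial with only real zeros, it converges from almost every real starting point (see also [2] and the account in [3]). Halley's third order method, which uses $f''$, converges for these polynomials from every non-critical starting point [4].

Multi-point methods obtain a higher order from the same number of evaluations. Sivakumar and Jayaraman [5] proposed the weighted Newton methods

$$\psi_5(x)=y-G(\eta)\,u(y), \tag{2}$$

$$\psi_8(x)=\psi_5(x)-H(\eta)\,\frac{f(\psi_5(x))}{f'(y)}, \tag{3}$$

$$\psi_4(x)=x-\theta(\tau)\,u(x), \tag{4}$$

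where $\eta=f'(y)/f'(x)$ and $\tau=f(y)/f(x)$. For suitable weights their orders are five, eight and four. When $G\equiv1$, method (2) consists of two Newton steps and inherits Barna's theorem. The weight raises its order from four to five with no further evaluation, and we ask whether the global convergence survives. The tests in [5] also show two optimal methods diverging where the non-optimal methods (2) and (3) converge. This suggests a second question: does global convergence force a loss of order, and if so, how large is the loss?

The local theory is settled. Kung and Traub [6] attained order $2^{d-1}$ with $d$ evaluations. Woźniakowski [7] proved that this is maximal for Hermite information, and Colbrook [8] recently proved it in general, together with a sharper bound for evaluations made in groups. Castro Marín [9] gave bounds under the assumption that $f$ is evaluated wherever $f'$ is. On the global side, McMullen [10] showed that no rational iteration is generally convergent for complex polynomials of degree at least four. His theorem gives no obstruction for real-rooted polynomials on the real line, and we know of no earlier order barrier in that setting.

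Our objective is to answer both questions. Table 1 gives the result for the rational methods of Definition 1 below. The cost of Barna's property is exactly one quarter of the optimal order when $d\ge3$. If only $f$ and $f'$ are available, the cost is much greater: the limiting efficiency index falls from $2$ to $\sqrt3$.

**Table 1.** Highest order of a rational method with $d$ evaluations.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 | General |
|---|---|---|---|---|---|---|---|
| No global requirement | 4 | 8 | 16 | 32 | 64 | 128 | $2^{d-1}$ |
| Barna's property | 3 | 6 | 12 | 24 | 48 | 96 | $3\cdot2^{d-3}$ |
| Barna's property, only $f$ and $f'$ | 2 | 6 | 6 | 18 | 18 | 54 | $2\cdot3^{\lfloor d/2\rfloor-1}$ |

Section 2 contains the definitions, and Section 3 constructs methods attaining these orders. Section 4 proves their convergence and the matching upper bounds. Section 5 treats (2)–(4), and Section 6 concludes.

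## 2. Preliminaries

**Definition 1.** A *rational method* with $d$ evaluations is an iteration $x\mapsto\psi(x)$ of the form

$$z_j=x+Z_j(w_1,\dots,w_{j-1}),\quad w_j=f^{(k_j)}(z_j)\quad(1\le j\le d),\qquad \psi(x)=x+\Delta(w_1,\dots,w_d). \tag{5}$$

Here the $k_j\ge0$ are fixed integers, the rules $Z_j$ and $\Delta$ are fixed real rational functions, and the pairs $(k_j,Z_j)$ are distinct. The distinct functions $x+Z_j$ are the *nodes*. The *size* of a node is the number of evaluations made there. An evaluation at a node of size one is called *single*.

If an evaluation of $f$ returns $0$, the iteration stops at that zero.

The word *generic* means outside a proper algebraic subset. By Hermite interpolation, every vector $w$ at which the rules are regular and the nodes take distinct values is produced by a polynomial of bounded degree. Hence a generic $x$ and a generic polynomial of large degree produce generic data $w$.

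**Definition 2.** A rational method has *order at least $p$* if $\psi(x)-x^*=O(|x-x^*|^p)$ at the simple real zeros $x^*$ of a generic polynomial of each sufficiently large degree. The *efficiency index* of a method of order $p$ is $p^{1/d}$.

The upper bounds need only this weak notion of order. The methods we construct have their order for all sufficiently smooth functions.

**Definition 3.** A nonconstant real polynomial is *real-rooted* if all its zeros are real. A method has *Barna's property* if, for every real-rooted polynomial, its iterates converge to a zero from Lebesgue almost every real starting point.

We write $\sigma=u'=1-ff''/f'^2$. If $f$ is real-rooted with zeros $r_i$, listed with multiplicity, then

$$S(x):=\sum_i\frac1{(x-r_i)^2}=-(\log|f|)''(x),\qquad \sigma=u^2S. \tag{6}$$

Thus $\sigma\le1$ outside the convex hull of the zeros, and $\sigma\to1/m$ at a zero of multiplicity $m$.

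## 3. Construction of New Methods

**A fifth order method.** In (2) take the bounded weight

$$G_*(\eta)=1+\frac{(\eta-1)^2}{4+400(\eta-1)^2}. \tag{7}$$

**Two multi-step schemes.** Put $z_1=x$, $\tau_i=f(z_{i+1})/f(z_i)$ and $\eta_i=f'(z_{i+1})/f'(z_i)$. Consider

$$z_{j+1}=z_j-G_j(\zeta)\frac{f(z_j)}{f'(z_j)},\qquad \zeta=(\tau_i,\ \eta_i-1)_{i<j}, \tag{8}$$

$$z_{j+1}=z_j-G_j(\zeta)\frac{f(z_j)}{f'(x)},\qquad \zeta=(\sigma(x)-1,\ \tau_1,\dots,\tau_{j-1}). \tag{9}$$

In these schemes the index counts nodes. Their sizes are $m_i=2$ in (8), and $m_1=3$, $m_2=m_3=\dots=1$ in (9).

We start from inverse interpolation, as in [6,11]. Let $\varphi$ be the local inverse of $f$. Let $\Pi_j$ be its Hermite interpolant at $f(z_1),\dots,f(z_j)$ with multiplicities $m_1,\dots,m_j$. Denote by $E_j$ the value of the weight $G_j$ that would give $z_{j+1}=\Pi_j(0)$.

**Lemma 1.** *Suppose that $G_1,\dots,G_{j-1}$ are rational in $\zeta$, regular at $0$, and equal to $1$ there. Then the same holds for $E_j$. In scheme (8), moreover, $E_j=1+O(|\zeta|^2)$.*

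**Proof.** List the interpolation points as $s_0,\dots,s_n$, from the copies of $f(z_j)$ down to the copies of $f(z_1)$. For $a<b$, the ratio $s_a/s_b$ is a product of $\tau_i$'s, which is empty only if both points belong to the same node. Using divided differences, put

$$\Phi_{a,b}=f'(x)\,\varphi[s_a,\dots,s_b]\,s_{a+2}\cdots s_b .$$

Then $\Phi_{a,a+1}$ is either $f'(x)/f'(z_i)$ or $f'(x)(z_i-z_{i+1})/(f(z_i)-f(z_{i+1}))$. By (8) or (9), it is rational in $\zeta$ and regular at $0$, with value $1$. At a triple point, $\Phi_{a,a+2}=(\sigma-1)/2$. All the remaining quantities satisfy

$$\Phi_{a,b}=\frac{\Phi_{a+1,b}\,s_{a+2}/s_b-\Phi_{a,b-1}}{1-s_a/s_b}.$$

By induction, $\Phi_{a,b}$ is regular and vanishes at $\zeta=0$ whenever $b\ge a+2$. Newton's interpolation formula gives

$$\Pi_j(0)=z_j-\frac{f(z_j)}{f'(x)}\Big(\Phi_{0,1}-\sum_{b=2}^n(-1)^b\,\Phi_{0,b}\,\frac{s_1}{s_b}\Big).$$

For (9), the bracket is $E_j$. For (8), $E_j$ is the bracket divided by $\Phi_{0,1}=f'(x)/f'(z_j)$, and both $\Phi_{0,b}$ and $s_1/s_b$ vanish at $0$ when $b\ge2$. □

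We now modify the weights away from $\zeta=0$. Fix an integer $M\ge2$. For a rational function $E$ regular at $0$ with $E(0)=1$, let $\Gamma$ be the Taylor polynomial of degree $M$ of $E-1$. Set

$$E^{[K]}(\zeta)=1+\frac{\Gamma(\zeta)}{1+(K^2|\zeta|^2)^M},\qquad K\ge1, \tag{10}$$

where $|\zeta|$ is the Euclidean norm.

**Lemma 2.** *We have $E^{[K]}-E=O(|\zeta|^M)$ at $0$, and $\sup|E^{[K]}-1|\to0$ as $K\to\infty$. If $E=1+O(|\zeta|^2)$, then also $\sup\,(1+|\zeta|)|\nabla E^{[K]}|\to0$. The suprema are over all real $\zeta$.*

**Proof.** The first claim is immediate. Next, $|\Gamma|\le C(|\zeta|+|\zeta|^M)$. If $\Gamma$ has no linear term, then $(1+|\zeta|)(|\nabla\Gamma|+2M|\Gamma|/|\zeta|)$ has a bound of the same form. So each quantity in question is at most

$$\frac{C(|\zeta|+|\zeta|^M)}{1+(K|\zeta|)^{2M}}\le\frac{2C}{K}. \qquad\square$$

**Method $A_k$ ($2k$ evaluations of $f$ and $f'$).** Take $k$ steps of (8) and put $\psi(x)=z_{k+1}$. With $M=2\cdot3^{k-1}$, choose $G_1=1$ and successively $G_j=E_j^{[K_j]}$. By Lemma 2, the $K_j$ can be taken so large that, for all real arguments,

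$$|G_j-1|\le\frac1{50},\qquad \sum_{i<j}\Big(\Big|\tau_i\frac{\partial G_j}{\partial\tau_i}\Big|+\Big|\eta_i\frac{\partial G_j}{\partial\eta_i}\Big|\Big)\le\frac1{50}. \tag{11}$$

**Method $B_d$ ($d\ge3$ evaluations, one of them of $f''$).** With $M=3\cdot2^{d-3}$, take $d-2$ steps of (9), where $G_j$ is the Taylor polynomial of degree $M$ of $E_j$. Then $z_{d-1}=x-u(x)\Theta(\zeta)$, where $\Theta=\sum_jG_j\tau_1\cdots\tau_{j-1}$ is a polynomial with $\Theta(0)=1$. The output is the weighted Halley step

$$\psi(x)=x-W(\zeta)\frac{2u(x)}{1+\sigma(x)},\qquad W=\Big(\frac{1+\sigma}2\,\Theta\Big)^{[K]}, \tag{12}$$

with $K$ so large that $|W-1|\le1/50$ everywhere.

None of these choices depends on $f$.

## 4. Convergence Analysis

### 4.1. Local Order

**Theorem 1.** *Let $f$ be sufficiently smooth near a simple zero $x^*$. Put $e=x-x^*$ and $c_i=f^{(i)}(x^*)/(i!f'(x^*))$. Method (2) with the weight (7) satisfies*

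$$\psi_5(x)-x^*=c_2^2(4c_2^2-c_3)e^5+O(e^6).$$

*The errors of $A_k$ and $B_d$ are $O(e^{2\cdot3^{k-1}})$ and $O(e^{3\cdot2^{d-3}})$ respectively.*

**Proof.** The first statement is the error equation of [5], where the condition $G''(1)=1/4$ should be read as the Taylor coefficient $G''(1)/2=1/4$. Indeed,

$$\varepsilon:=y-x^*=c_2e^2+2(c_3-c_2^2)e^3+O(e^4),\qquad \eta-1=-2c_2e+(6c_2^2-3c_3)e^2+O(e^3),$$

and $\psi_5-x^*=\varepsilon\big(c_2\varepsilon-(\eta-1)^2/4\big)+O(e^6)$.

For (8) and (9), suppose inductively that $z_i-x^*=O(e)$ for $i\le j$ and that $\zeta=O(e)$. Unless the iteration has stopped, the values $f(z_i)$ are then distinct. The interpolation remainder and $G_j-E_j=O(|\zeta|^M)$ give

$$z_{j+1}-x^*=O\Big(\prod_{i\le j}|f(z_i)|^{m_i}\Big)+O\big(|f(z_j)|\,|e|^M\big).$$

Since $m_1\ge2$, this is $O(|e\,f(z_j)|)$. So $\tau_j$ and $\eta_j-1$ are $O(e)$, and the induction continues.

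It follows that $z_j-x^*=O(e^{q_j})$, where $q_1=1$ and $q_{j+1}=\sum_{i\le j}m_iq_i$, as long as $q_j\le M$. These exponents are $1,2,6,18,\dots$ for (8) and $1,3,6,12,\dots$ for (9). Finally, (12) differs from $z_{d-1}$ by $O(e^M)$. □

### 4.2. Global Convergence

Let $f$ be real-rooted and $f(x)f'(x)\neq0$. Consider one step $y=x-\gamma u(x)$ with $\gamma>0$, and put $t_i=\gamma u(x)/(x-r_i)$. Then

$$\sum t_i=\gamma,\qquad \sum t_i^2=\gamma^2\sigma(x),\qquad \frac{f(y)}{f(x)}=\prod(1-t_i). \tag{13}$$

The step passes over the zero $r_i$ exactly when $t_i>1$.

**Lemma 3.** *Suppose $f(y)\ne0$.*

*(a) If $\gamma\le3$ and $\gamma^2\sigma(x)\le5/4$, then $f'(y)\neq0$ and $|f(y)|\le \exp(-\gamma)|f(x)|$.*

*(b) Let $|\gamma-1|\le1/50$. If all $t_i<1$, or if $\sigma(x)\le6/5$, then $f'(y)\ne0$ and $\sigma(y)<6/5$.*

*(c) If some $t_i>1$, then $\sqrt{S(y)}\ge\sqrt{S(x)}\big/\big(\gamma\sqrt{\sigma(x)}-1\big)$.*

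**Proof.** Put $b_i=t_i/(1-t_i)=\gamma u(x)/(y-r_i)$ and $\beta=\sum b_i$. Then $f'(y)\ne0$ exactly when $\beta\ne0$, and in that case $\sigma(y)=\sum b_i^2/\beta^2$.

Suppose first that all $t_i<1$, and let $b=\max b_i$. Then

$$\beta-\gamma=\sum\frac{t_i^2}{1-t_i}\ge\frac{b^2}{1+b}\ge\max(0,\,b-1),$$

so $\beta>0$. Since $1/(1-t_i)=1+b_i\le1+b$, we obtain, with $a=1-\gamma$,

$$\sum b_i^2\le(1+b)(\beta-\gamma)\le(\beta-\gamma+2)(\beta-\gamma)=(\beta+a)^2-1.$$

If $|a|\le1/50$, this gives $\sigma(y)\le1+2a/\beta-(1-a^2)/\beta^2\le1/(1-a^2)<6/5$.

Suppose next that $t_1>1$ and $\sum t_i^2\le5/4$. Then $t_1<9/8$, so $b_1<-9$. Also $\sum_{i>1}t_i^2<1/4$, and therefore

$$\sum_{i>1}b_i^2<1,\qquad \sum_{i>1}b_i=\gamma-t_1+\sum_{i>1}\frac{t_i^2}{1-t_i}<\gamma-\frac12 .$$

Hence $\beta<0$ if $\gamma\le3$. If $\gamma\le1.02$, then

$$\sigma(y)\le\frac{b_1^2+1}{(|b_1|-0.52)^2}<\frac{82}{8.48^2}<\frac65 .$$

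As $1.02^2\cdot6/5<5/4$, the two cases prove (b) and the first assertion of (a). The second assertion follows from (13), because $|1-t|\le\exp(-t)$ for $t\le9/8$.

For (c), let $1<t_1\le\gamma\sqrt\sigma$, where $\sigma=\sigma(x)$. Then

$$\gamma|u(x)|\sqrt{S(y)}\ge\frac{t_1}{t_1-1}\ge\frac{\gamma\sqrt\sigma}{\gamma\sqrt\sigma-1},$$

and (6) finishes the proof. □

**Theorem 2.** *Consider $k$ steps of (8) with rational weights whose denominators have no real zeros. If (11) holds, the method has Barna's property. This applies to $A_k$, and to (2) with the weight (7).*

**Proof.** Let $f$ be real-rooted, and list all the intermediate points of the orbit of $x$ as $z_1,z_2,\dots$.

Suppose that $\sigma(z_j)\le6/5$ for some $j$. By Lemma 3(a,b), either the orbit stops at a zero, or this inequality persists and $|f(z_j)|$ decreases geometrically. In the latter case the $z_j$ approach the finite set of zeros and the steps tend to $0$. So the orbit converges to a zero.

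Each $z_j$ is a rational function of $x$ where it is defined. It cannot be identically equal to a critical point that is not a zero, since the preceding paragraph applies to all large $x$. Hence only countably many orbits break down. It remains to show that

$$\Lambda=\{x:\ f(z_j)f'(z_j)\ne0\ \text{ and }\ \sigma(z_j)\ge6/5\ \text{ for all }j\}$$

has measure zero.

For $x\in\Lambda$, all $z_j$ lie in the convex hull $I$ of the zeros, so $|u(z_j)|\le2|I|$. The conditions $z\in I$, $\sigma(z)\ge6/5$ and $|u(z)|\le2|I|$ define a compact set containing no zero of $ff'$. Thus $\Lambda$ is compact, $\psi(\Lambda)\subset\Lambda$, and $\psi$ is analytic near $\Lambda$.

Fix $x\in\Lambda$ and put

$$\xi_j=\frac{dz_j}{dx},\qquad n_j=|\xi_j|\sqrt{S(z_j)},\qquad s_j=\sqrt{\sigma(z_j)}>1.09 .$$

We claim that

$$n_{j+1}\ge0.95\,s_jn_j\qquad(1\le j\le k). \tag{14}$$

Assume this for the smaller indices. Since $0.95\cdot1.09>1$, we have $s_in_i\le s_jn_j$ for $i\le j$. The $x$-derivatives of $\log|f(z_i)|$ and $\log|f'(z_i)|$ have moduli $n_i/s_i$ and $(s_i^2-1)n_i/s_i$, both at most $s_jn_j$. So (11) gives $|dG_j/dx|\le0.04\,s_jn_j$. Now

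$$\xi_{j+1}=(1-G_js_j^2)\,\xi_j-u(z_j)\frac{dG_j}{dx},\qquad |u(z_j)|\,n_j=s_j|\xi_j|.$$

Consequently

$$|\xi_{j+1}|\ge\big((G_j-0.04)s_j^2-1\big)|\xi_j|\ge0.95\,s_j(G_js_j-1)|\xi_j|.$$

Because $\sigma(z_{j+1})\ge6/5$, Lemma 3(b) shows that the step from $z_j$ passes over a zero. Lemma 3(c) then gives (14).

Hence $|\psi'(x)|\sqrt{S(\psi(x))}\ge1.03\sqrt{S(x)}$ on $\Lambda$. By compactness, $|(\psi^n)'|\ge c\cdot1.03^n$ on $\Lambda$ for some $c>0$.

We finish with the standard distortion argument for expanding $C^2$ maps [12, Chapter III]. There is $\rho>0$ such that, for every $x\in\Lambda$ and every $n$, the map $\psi^n$ takes an exponentially small neighborhood of $x$ onto the interval of radius $\rho$ about $\psi^n(x)$, with uniformly bounded distortion. If $\Lambda$ had a density point, its relative measure in these intervals would tend to $1$. Being compact, $\Lambda$ would then contain an interval. The images of that interval would grow exponentially inside the bounded set $\Lambda$, which is impossible.

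For the weight (7), put $s=\eta-1$. Then $|G_*-1|<1/400$ and $G_*'=s/\big(2(1+100s^2)^2\big)$. Hence

$$|\eta G_*'|\le|G_*'|+|sG_*'|\le\frac1{56}+\frac1{800}<\frac1{50},$$

and (11) holds. □

**Theorem 3.** *For a real-rooted polynomial $f$, method $B_d$ converges to a zero from every real $x_0$ with $f'(x_0)\ne0$.*

**Proof.** Step (12) has $\gamma=2W/(1+\sigma)\le3$ and $\gamma^2\sigma\le W^2<5/4$. Suppose the orbit does not stop at a zero. By Lemma 3(a), all iterates are defined and $|f(x_{n+1})|\le\exp(-\gamma_n)|f(x_n)|$. So the orbit is bounded, and $|f(x_n)|$ decreases strictly to a limit $\ell$.

If $\ell>0$, then $\gamma_n\to0$ and $\sigma(x_n)\to\infty$. Any limit point of the orbit is then a critical point at which $|f|=\ell$. By (6) it is a local maximum of $|f|$, which contradicts $|f(x_n)|>\ell$. Hence $\ell=0$, the steps tend to $0$, and the orbit converges to a zero. □

### 4.3. The Orders Cannot Be Improved

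**Theorem 4.** *Let a rational method with $d$ evaluations have order at least $p$. Suppose that either*

*(i) $d\ge3$ and $p>3\cdot2^{d-3}$, or*

*(ii) $d\ge2$, only $f$ and $f'$ are evaluated, and $p>2\cdot3^{\lfloor d/2\rfloor-1}$.*

*Then the method has an attracting 2-cycle for some polynomial whose zeros are real and simple. In particular, it lacks Barna's property.*

The idea is that such an order forces the method to depend on a single evaluation. The next derivative at that node is never observed, and a real-rooted polynomial can use it to make a cycle attracting.

The bound in our first lemma is that of Woźniakowski [7] and Colbrook [8, Corollary 1.3]. We need it when the order is known only for generic polynomials, so we give an algebraic proof for rational methods.

**Lemma 4.** *If the nodes of a rational method have sizes $m_1,\dots,m_r$, in order of first appearance, then its order is at most $m_1\prod_{i\ge2}(m_i+1)$.*

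**Proof.** Reorder the evaluations so that all those at a node are made as soon as that node appears. For large $N$ write $f(t)=\sum_{i=1}^Na_i(t-\alpha)^i$ and $x=\alpha+e$. All quantities in (5) lie in the field $\mathbb F=\mathbb R(\alpha,a_1,\dots,a_N,e)$. Let $\nu$ denote the order of vanishing in $e$. We must bound $\nu(\psi-\alpha)$.

For $g=\sum_{i=0}^Ng_i(t-\alpha)^i\in\mathbb F[t]$, let $\delta_g$ be the derivation of $\mathbb F$ that moves $f$ in the direction $g$ and fixes $x$. With $a_{N+1}=0$, it is given by

$$\delta_g\alpha=-\delta_ge=-g_0/a_1,\qquad \delta_ga_i=g_i+(i+1)a_{i+1}\delta_g\alpha .$$

Put $L_jg=g^{(k_j)}(z_j)$. We use two facts.

- If all $\nu(g_i)\ge0$ and $\nu(g_0)\ge1$, then $\delta_g$ does not lower $\nu$. Indeed, it is a combination of $\partial_\alpha$, $\partial_{a_i}$ and $e\,\partial_e$ with coefficients of nonnegative order.
- If $L_1g=\dots=L_jg=0$, then $\delta_g$ annihilates $w_1,\dots,w_j$. This follows inductively from $\delta_gw_i=L_ig+f^{(k_i+1)}(z_i)\,\delta_gz_i$.

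Let $\mathcal C(j,q)$ be the following statement. For each $0\le i\le d-j$ there is $K_i\in\mathbb F[t]$ of degree at most $d$ such that $K_i=(t-\alpha)^i+{}$higher powers of $t-\alpha$, its coefficients satisfy $\nu\ge-q$, and $L_1K_i=\dots=L_jK_i=0$. Clearly $\mathcal C(0,0)$ holds.

Suppose $\mathcal C(j,q)$ holds and evaluation $j+1$ is the first at a node of size $m$. Put

$$q'=\max(q,1),\qquad g=e^{q'}K_0,\qquad D=-a_1e^{-q'}\delta_g .$$

Then $D\alpha=1$, and $D$ lowers $\nu$ by at most $q'$. It annihilates this node and all earlier ones. So $D$, extended to $\mathbb F[t]$ by $Dt=0$, commutes with $L_1,\dots,L_{j+m}$.

Keep this $D$ fixed. Given the polynomials of $\mathcal C(l,q'')$ with $j\le l<j+m$, define

$$\widetilde K_i=-\frac1{i+1}\Big(DK_{i+1}-\frac{D\mu_i}{\mu_i}K_{i+1}\Big),\qquad \mu_i=L_{l+1}K_{i+1},$$

where the quotient is read as $0$ if $\mu_i=0$. This polynomial begins with $(t-\alpha)^i$ and is annihilated by $L_1,\dots,L_{l+1}$. Since $\nu(D\mu_i/\mu_i)\ge-q'$, it establishes $\mathcal C(l+1,q''+q')$. After $m$ such steps we have $\mathcal C(j+m,q+mq')$.

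Thus $\mathcal C(d,q)$ holds with $q=m_1\prod_{i\ge2}(m_i+1)$. For $g=e^qK_0$ we have $\delta_g\psi=0$, so $\delta_g(\psi-\alpha)=e^q/a_1$. As $\delta_g$ does not lower $\nu$, we conclude that $\nu(\psi-\alpha)\le q$. □

The next lemma joins small clusters of real zeros into one real-rooted polynomial, with exact control of the derivatives.

**Lemma 5.** *Let $y_1,\dots,y_r$ be distinct real numbers, and let $h=2^{-m}$. Let $J_1,\dots,J_r$ be real polynomials of degree at most $n$, depending on $h$, such that*

$$h^{-a_i}J_i(y_i+h^{b_i}s)\to P_i(s)\qquad(m\to\infty).$$

*Here $a_i$ and $b_i$ are integers, $b_i\ge1$, and $P_i$ has $n$ simple real zeros. Then for large $m$ there is a real-rooted polynomial $f$ with $f^{(k)}(y_i)=J_i^{(k)}(y_i)$ for all $i$ and all $k<n$.*

**Proof.** A real-rooted polynomial can take arbitrary real values at the $y_i$: add a large multiple of $\prod(t-y_i)$ to the Lagrange interpolant.

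Let $\kappa_i$ be the leading coefficient of $P_i$ divided by $\prod_{l\ne i}(y_i-y_l)^n$. Choose real-rooted $Q_0$ and $Q$ with $Q_0(y_i)=\kappa_i$ and $Q(y_i)=2^{nb_i-a_i}$, and put $R=Q_0Q^m$. Then $R(y_i)=\kappa_ih^{a_i-nb_i}$. Since $mh\to0$, we have $R(y_i+h^{b_i}s)/R(y_i)\to1$ locally uniformly for $s\in\mathbb C$. Hence

$$h^{-nb_i}(J_i/R)(y_i+h^{b_i}s)\to P_i(s)/\kappa_i. \tag{15}$$

Let $F$ be the monic polynomial of degree $nr$ whose derivatives of order less than $n$ at each $y_i$ agree with those of $J_i/R$. By (15) these derivatives tend to $0$, so $F\to\prod(t-y_i)^n$.

It follows that $h^{-nb_i}F(y_i+h^{b_i}s)\to P_i(s)/\kappa_i$. Indeed, the coefficients below degree $n$ converge by (15), the coefficient of $s^n$ converges by the choice of $\kappa_i$, and the higher ones tend to $0$. So $F$ changes sign $n$ times near each $y_i$, and all its zeros are real. Take $f=RF$. □

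Now differentiate (5) with respect to $x$. With $v_i=f^{(k_i+1)}(z_i)$ and $\partial_i=\partial/\partial w_i$,

$$z_j'=1+\sum_{i<j}(\partial_iZ_j)\,v_iz_i',\qquad \psi'=1+\sum_i(\partial_i\Delta)\,v_iz_i'.$$

Call $v_i$ *hidden* if it is not one of the evaluations $w_l$, and regard the hidden values as independent variables. If evaluation $j$ is single, then $v_j$ is hidden and

$$\psi'=A+Bv_j,\qquad B=\lambda_jz_j',\qquad \lambda_j=\partial_j\Delta+\sum_{l>j}\lambda_l\,v_l\,\partial_jZ_l. \tag{16}$$

The last formula defines all the $\lambda_j$ by downward recursion. Thus $\lambda_j$ is the derivative of the output with respect to the reported value $w_j$, allowing for the motion of later nodes. Both $A$ and $B$ are polynomials in the hidden values other than $v_j$, with coefficients depending on $w$.

**Lemma 6.** *Consider a scheme (5) whose nodes have size at most two. Its rules need only be $C^1$ near two data vectors $w$ and $\tilde w$ with nonzero entries. Suppose that*

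*(a) $\tilde x:=\Delta(w)=-\Delta(\tilde w)\neq0$;*

*(b) the nodes of the step from $0$ with data $w$ and of the step from $\tilde x$ with data $\tilde w$ are all distinct;*

*(c) for some single evaluation $j$, the polynomial $B$ in (16) is nonzero at the data $w$.*

*Then the scheme has an attracting 2-cycle for some polynomial whose zeros are real and simple.*

**Proof.** Fix $n\ge\max k_i+2$. Let $z$ be a node of either step, other than the node $z_j$ of the first step. The data prescribe $f^{(k)}(z)=\omega$, and possibly also $f^{(l)}(z)=\omega'$ with $l>k$.

Choose $P$ of degree $n$ with simple real zeros such that $P^{(k)}(0)=\omega$ and, if $l$ is present, $P^{(l)}(0)=0$. To obtain it, translate any polynomial with $n$ simple real zeros so that its $l$th derivative vanishes at $0$, perturb its $k$th coefficient if that is zero, and rescale. The other coefficients of $P$ can still vary in an open set. Put

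$$J(t)=h^kP\Big(\frac{t-z}h\Big)+\frac{\omega'}{l!}(t-z)^l, \tag{17}$$

omitting the last term if $l$ is absent. Then $J$ has the prescribed data at $z$, and $h^{-k}J(z+hs)\to P(s)$ as $h\to0$.

The hidden values supplied by these polynomials are free Taylor coefficients of the $P$'s, multiplied by nonzero constants and powers of $h$. By (c), we can choose these coefficients so that $B\ne0$ at $h=1$. Then $v(h)=-A/B$ is a rational function of $h$. Choose an integer $b\ge1$ with $h^bv(h)\to0$.

At the remaining node $z_j$, use (17) with $k=k_j$, $l=k+1$, $\omega=w_j$ and $\omega'=v(h)$, and with the scale $h^b$ in place of $h$. By the choice of $b$, the rescaled polynomial again tends to $P$.

Lemma 5 now gives a real-rooted $f$ with all these data and hidden values. For this $f$,

$$\psi(0)=\tilde x,\qquad \psi(\tilde x)=0,\qquad \psi'(0)=0 .$$

By the implicit function theorem, an attracting 2-cycle persists for all nearby polynomials of the same degree. Separating the multiple zeros of $f$ completes the proof. □

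**Proof of Theorem 4.** Delete the final evaluations on which $\Delta$ does not depend. This leaves $d'\le d$ evaluations, with $\partial_{d'}\Delta\not\equiv0$.

*Step 1: all nodes have size at most two.* In case (ii) this is clear. For case (i), note that $m\le2^{m-1}$ and $m+1\le2^m$ for $m\ge1$. The first inequality improves by a factor $3/4$ when $m\ge3$, and the second does so when $m\ge2$. Since $p>\frac34\,2^{d-1}$, Lemma 4 forces $m_1\le2$ and $m_i=1$ for $i\ge2$.

*Step 2: some single evaluation has $\lambda_j\not\equiv0$.* Suppose not, and replace the results of all single evaluations by independent parameters. The derivative of the output with respect to one of these parameters is the corresponding $\lambda_j$, with $v_l$ set to $0$ for every single $l$. It therefore vanishes, and the output does not depend on the parameters.

Fixing the parameters at generic constants gives a rational method with the same $\psi$ and only the nodes of size two. There is at most one such node in case (i), and there are at most $\lfloor d/2\rfloor$ in case (ii). A method with no nodes has order at most one. So Lemma 4 gives $p\le2$ in case (i) and $p\le2\cdot3^{\lfloor d/2\rfloor-1}$ in case (ii), a contradiction.

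*Step 3: $B\not\equiv0$ for this evaluation.* By (16), it suffices to show that $z_j'\not\equiv0$. By Hermite interpolation, one polynomial can produce the same generic data $w$ at two distant starting points. The rational function $x\mapsto z_j$ takes different values at these two points, so its derivative does not vanish identically.

*Step 4: choice of the cycle.* Let $\Omega$ be the open set of data with nonzero entries at which the rules are regular, the nodes are distinct, $\partial_{d'}\Delta\ne0$, and $B$ is a nonzero polynomial. It contains the complement of an algebraic hypersurface.

Take a generic polynomial of large degree with a simple real zero $x^*$. Its data lie in $\Omega$ for all $x\ne x^*$ near $x^*$. Since $p>1$, the increment $\Delta=-(x-x^*)+o(x-x^*)$ takes all small nonzero values. Hence there are $w,\tilde w\in\Omega$ with $\Delta(w)=-\Delta(\tilde w)=\tilde x\ne0$.

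By changing only the last entries of $w$ and $\tilde w$, we can move $\tilde x$ over an interval while all $Z_i(w)$ and $Z_i(\tilde w)$ stay fixed. So we may assume that $\{Z_i(w)\}$ and $\{\tilde x+Z_i(\tilde w)\}$ are disjoint. Lemma 6 now applies. □

Theorems 1–4 together give the main result. For odd $d$, the second bound below is attained with one evaluation left unused.

**Corollary 1.** *The highest order of a rational method with $d\ge3$ evaluations and Barna's property is $3\cdot2^{d-3}$. If only $f$ and $f'$ are evaluated and $d\ge2$, it is $2\cdot3^{\lfloor d/2\rfloor-1}$.*

## 5. Some Applications

By Theorem 4(ii), every rational method of order greater than two that uses three values of $f$ and $f'$ lacks Barna's property. This covers the arithmetic mean and harmonic mean Newton methods and the methods of Ostrowski, King and Jarratt. For the classes (3) and (4), we can also treat weights that are not rational.

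**Theorem 5.** *Method (2) with the weight (7) has order five and Barna's property. Each of the following has an attracting 2-cycle for some polynomial whose zeros are real and simple:*

*(a) method (4), for any $C^1$ weight with $\theta(0)=\theta'(0)=1$;*

*(b) method (3), for any $C^1$ weights with $G(1)=H(1)=1$ and $G'(1)=0$;*

*(c) method (2) with the polynomial fifth order weight $G(\eta)=1+(\eta-1)^2/4$.*

The hypotheses in (a) and (b) are among the order conditions of [5], so these parts cover the whole of both classes.

**Proof.** The first statement follows from Theorems 1 and 2. Direct differentiation gives

$$\psi_4'=1-\sigma(x)\theta+\theta'\big(\tau+\eta(\sigma(x)-1)\big), \tag{18}$$

$$\psi_5'=(1-\sigma(x))\big[1-G+\tau G'+(G-\eta G')(1-\sigma(y))\big]. \tag{19}$$

Prescribe $f(0)=-1$ and $f'(0)=1$, so that $y=1$. For the return step use the reflected data $\tilde w_i=(-1)^{k_i}w_i$. Its nodes are the images of the first nodes under $t\mapsto\tilde x-t$, and it ends at $0$.

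(a) Prescribe $f(1)=-\tau$ with $\tau\ne0$ small. Then $\tilde x=\theta(\tau)$, and the nodes $0,\ 1,\ \theta,\ \theta-1$ are distinct. By (18), the coefficient of the hidden value $f'(1)$ is $B=\theta'(\tau)f''(0)$. Lemma 6 applies.

(b) Prescribe $f(1)=-1/4$, $f'(1)=1$ and $f(5/4)=-1/8$. Then $\tilde x=11/8$, and the nodes are $0,\ 1,\ 5/4$ and $11/8,\ 3/8,\ 1/8$. By (19), the coefficient of $f'(5/4)$ is $B=-\psi_5'(0)=-f''(0)f''(1)/4$. Lemma 6 applies again.

(c) Prescribe $f'(1)=\eta=\sqrt5$ and $f(1)=-\tau$, where $\tau=(\sqrt5-1)/2$. Then $\tilde x=1+\tau^2$, and the nodes $0,\ 1,\ 1+\tau^2,\ \tau^2$ are distinct. Both $G-\eta G'$ and $1-G+\tau G'$ vanish, so $\psi_5'(0)=0$ whatever the hidden values are. Use (17) at all four nodes and conclude as in Lemma 6. □

**Example.** The polynomials supplied by Lemma 5 may have large degree. For the particular weight $\theta=1+\tau+2\tau^2+\frac23\tau^3$ tested in [5], degree four is enough.

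For $-3/2\le\tau\le-1$ we have $4/3\le\theta\le7/4$. Put

$$f(t)=1+\frac\theta4(t^2-1)+a(t^2-1)^2,\qquad a=\frac{\theta^3(\tau\theta-1)}{16(\theta-1)^2}<0 .$$

At $x=1$ the Newton point is $y=1-2/\theta\in[-1/2,-1/7]$, and $f(y)=\tau<0<f(1)=1$. Since $f$ is even and $a<0$, it has four simple real zeros. The map $\psi_4$ is odd and $\psi_4(1)=-1$, so $\{1,-1\}$ is a cycle with multiplier $\psi_4'(1)^2$. Table 2 evaluates (18) at the ends of the parameter interval.

**Table 2.** Values at $x=1$ for the quartic family.

| $\tau$ | $\theta$ | $\theta'$ | $\sigma(1)$ | $\eta$ | $\psi_4'(1)$ |
|---|---|---|---|---|---|
| $-1$ | $4/3$ | $-1$ | $111/2$ | $-15/2$ | $336.75$ |
| $-3/2$ | $7/4$ | $-1/2$ | $1412/63$ | $-32/21$ | $-21.15\ldots$ |

By continuity, $\psi_4'(1)=0$ for some intermediate $\tau$, and the cycle is then superattracting.

## 6. Conclusions

The two-step Newton method can be weighted to order five, and even to order six, without losing Barna's property. The first conclusion depends on the behavior of the weight away from $\eta=1$: the weight (7) and the quadratic weight give the same leading error term, but only (7) keeps the property. No admissible weights preserve it in the fourth and eighth order classes of [5].

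For rational methods with $d\ge3$ evaluations, optimal order and Barna's property are incompatible. The highest compatible order is $3\cdot2^{d-3}$, which is attained with one value of $f''$ per iteration and with convergence from every non-critical starting point. With only $f$ and $f'$, it is $2\cdot3^{\lfloor d/2\rfloor-1}$. These upper bounds concern methods of the form (5) that must converge for polynomials of all degrees. They do not address methods with memory or branching, or methods designed for one fixed degree.
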